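# Competitive decentralized scheduling in asymmetric bipartite queueing systems with arbitrarily many agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bipartite queueing systems in which agents bid for $K$ asymmetric servers, cannot communicate, and observe only whether their own requests succeed. Existing decentralized algorithms guarantee stability. They need random arrivals that stay within capacity, and they let waiting times grow with the number of agents. We give a decentralized algorithm that competes with the *offline optimum on every arrival sequence*, for any number of agents. With servers faster by a factor $1+\varepsilon$, its total waiting time is within a factor $\mathrm{poly}(K,1/\varepsilon,1/\delta)$ of the optimum, where $\delta$ is the smallest nonzero service rate. The same algorithm is competitive for every $\ell_p$ norm of the waiting times. If each agent brings one job, it needs no common clock and its ratio for total waiting time is $\tilde O(K)$ for fixed $\varepsilon$ and $\delta$. We prove that every decentralized algorithm loses a factor $\Omega(K)$. Unknown service rates can be learned at a cost that does not depend on the horizon.

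## 1 Introduction

Bipartite queueing systems model users who share heterogeneous resources, such as devices on radio channels or customers on a service platform. In each time slot, every agent may ask one of $K$ servers to process a job. Each server picks one request and completes it with a probability that depends on both the agent and the server. Unserved jobs wait.

Recent work asks whether the agents can run such a system without a controller. Gaitonde and Tardos [GT23] analyzed selfish learners, and Sentenac, Boursier, and Perchet [SBP21] gave a cooperative algorithm for symmetric systems. Freund, Lykouris, and Weng [FLW22] let requests carry *bids*, with each server picking the highest. Their Decentralized Auction Mechanism (DAM) stabilizes asymmetric systems with polynomial queue lengths.

Stability leaves three questions open. First, it says nothing about distance from the best schedule, or about bursts and temporary overload. Second, it does not ensure short waits when agents are numerous. With $N$ agents and known rates, the bound of [FLW22] is logarithmic in $N$, but it weights each queue by its arrival rate, and the actual mean wait under DAM can be linear in $N$ (Example 1). Third, in the dynamic model of [FLW22], agents leave at predetermined times and their unserved jobs disappear. Agents who stay until they are served are not covered.

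We address all three with one algorithm. It is *competitive*: on every input, its waiting times are comparable to those of a slightly slower controller that knows all arrivals in advance. It is *population-free*: with known rates, neither the algorithm nor its guarantee involves the number of agents. It is *robust*: jobs and agents may arrive at the choice of an adversary who watches the system.

### 1.1 Our contributions

Throughout, $\tilde O$ hides powers of $\ln(2K/(\varepsilon\delta))$ and nothing else.

**Perturbed Age Bidding.** When jobs are spread over many agents, no individual queue length reveals congestion. Our algorithm, PAB, uses ages instead. Each job draws $U$ uniformly from $[1,2]$ once and receives weight $(\text{age}/U)^k$, where $k=\tilde O(1/\varepsilon)$. The large power makes all but the oldest jobs negligible. The perturbation makes those jobs an almost uniform sample of a long stretch of past arrivals. If that stretch can be scheduled, then the sample can be served, however the adversary timed it.

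**Auctions with backfilling.** A heavily loaded agent needs to hold a server for a long time, whereas a light agent would waste such a reservation. We run the auction of [FLW22] and then let all unmatched agents try random servers. A potential function on the largest bids at each server shows that almost no capacity is lost.

**Competing with the offline optimum.** Our main result (Theorem 1) compares PAB with the best offline schedule on servers that are slower by a factor $1+\varepsilon$. For the mean waiting time it gives
$$\text{PAB}\;\le\;\tilde O\!\left(\frac{K}{\varepsilon^6\delta^2}\right)\cdot\text{OPT}+2\Delta .$$
Here $\Delta=\tilde O(K^3/(\varepsilon^6\delta^2))$ in general, and $\Delta=\tilde O(K/(\varepsilon^4\delta))$ for agents with one job each. Since $\text{OPT}\ge1$, this is also a multiplicative guarantee. The expected maximum wait among $n$ jobs is at most $O(1/\varepsilon)$ times its optimum, plus $\tilde O(\Delta\log 2n)$.

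**The price of decentralization.** For random arrivals within capacity, waiting times have exponential tails at scale $\Delta$ at all times (Theorem 2). The population may change in response to the queues, a setting that [FLW22] left open. They also asked whether decentralization provably hurts. For single-job agents and fixed small $\varepsilon$ and $\delta$, we show that it costs a factor $\tilde\Theta(K)$ (Theorem 3).

**Learning.** Agents who do not know their service rates obtain the same guarantee for total waiting time, up to an additive term independent of the horizon (Theorem 4). Zero rates are allowed and $N$ need not be known.

### 1.2 Related work

**Decentralized learning in queues.** The closest work is [FLW22]. We take from it the model, the highest-bid rule, and the auction with private prices, which builds on [DGS86, Ber88]. For a fixed small population, its bounds have better exponents than ours. The decentralized results of [GT23, SBP21, FLW22, PT26] all concern stability with a bounded population. Centralized learning is studied in [FLW23, HGH23]. To our knowledge, no earlier algorithm in this feedback model competes with the offline optimum.

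**Online scheduling.** On unrelated machines, no online algorithm has a bounded ratio for total flow time without extra speed [GK07]. With speed $1+\varepsilon$, the ratio $O(1/\varepsilon)$ is achievable for total flow time [AGK12] and for maximum flow time [ABF+13]. See [IM11] for $\ell_p$ norms and [JRS20] for switches. These algorithms allow arbitrary job sizes and lose no factor of $K$, but they see the state of the machines. Even SelfishMigrate [IKMP14], in which jobs choose their own machines, lets each job read every machine's load. We do not improve these centralized bounds. Theorem 3 shows that their independence of $K$ is impossible in our model.

**Age-based scheduling.** Priorities that grow with age go back to [Kle64], and weights of the form rate times a power of delay appear in [AKR+04]. Queue-length MaxWeight can be unstable when flows come and go [VBS09], and delay-based weights repair this in a centralized stochastic model [SV09]. Smoothing traffic by random delays is an idea of [LMR94]. Our union bound over price vectors resembles that of [DH09].

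**Random access.** With an unbounded population on a collision channel, throughput cannot exceed about $0.568$ [TL87]. Some way of selecting among simultaneous requests is therefore essential to our results.

## 2 Preliminaries

**Multi-agent queueing system.** There are $K$ servers, any number of agents, and slots $\tau=1,2,\dots$. Job $a$ has a release slot $r_a$, an owner $i(a)$, and a nonzero vector of service rates $\mu_a\in(\{0\}\cup[\delta,1])^K$. In [FLW22], $\mu_a$ depends only on the owner. If each $\mu_a$ is a coordinate vector, the model is an input-queued switch.

Finitely many jobs are released per slot. An adversary chooses them and may use the entire history, but not future random draws. Jobs remain until they are completed.

**Server selection rule.** In each slot, an agent may send one job to one server with a bid. Each server selects its highest bid, breaking ties by a fixed order of the agents. A job $a$ selected by server $j$ succeeds with probability $\mu_{a,j}$. The agent observes only whether it succeeded.

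An agent may treat a request as a *probe*, meaning that it keeps the job on its books after a success. The null requests of [FLW22] allow this. We count a job as waiting until it leaves the books, which can only overstate its delay.

Agents have no identifiers and no shared randomness. They know $K$, $\delta$, a parameter $\varepsilon\in(0,1]$, and the time. Until Section 5, they also know the rates of their own jobs.

**Objective and benchmark.** The delay $D_a$ is the number of slots from release to completion, inclusive. Thus $\sum_aD_a=\sum_\tau\sum_iQ_i(\tau)$, where $Q_i(\tau)$ counts the jobs of agent $i$ present in slot $\tau$.

**Definition 1.** A *plan with surplus $\varepsilon$* consists of numbers $x_{a,j,\tau}\ge0$ and integer delays $D_a^*$ such that:

- $x_{a,j,\tau}=0$ unless $r_a\le\tau<r_a+D^*_a$;
- in each slot, the $x_{a,j,\tau}$ of any one server sum to at most 1, as do those of any one agent;
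- $\sum_{j,\tau}\mu_{a,j}x_{a,j,\tau}\ge1+\varepsilon$ for every job $a$.

We write $\mathrm{OPT}_p(\varepsilon)$ for the minimum of $\sum_a(D_a^*)^p$ over such plans for the realized input.

**Remark 1.** This benchmark also covers stochastic policies. Fix an input and any centralized policy that knows all arrivals and runs with rates $\mu/(1+3\varepsilon)$. Let its delays be $D'_a$. Set $D^*_a=\lfloor(2\,\mathbb E[(D_a')^p]/\varepsilon)^{1/p}\rfloor$. In the first $D^*_a$ slots of job $a$, let $x_{a,j,\tau}$ be the probability that $j$ selects $a$. By Markov's inequality, $\sum_{j,\tau}\mu_{a,j}x_{a,j,\tau}\ge(1+3\varepsilon)(1-\varepsilon/2)\ge1+\varepsilon$. Hence $\mathrm{OPT}_p(\varepsilon)\le(2/\varepsilon)\,\mathbb E\sum_a(D'_a)^p$.

**Parameters.** The algorithms use
$$q=\lceil100/\varepsilon\rceil,\qquad\beta=1/q,\qquad G=Kq/\delta,\qquad k=\lceil6q\ln G\rceil.$$
The analysis also uses
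$$H=\frac{2K\ln G}{\delta},\quad \omega=(1-\beta)^k,\quad \zeta=\frac{\beta\delta^2}{192k},\quad B=q\ln G,\quad C=2kB,$$
$$y_\star=16kHq^3,\qquad y_0=c_0\,y_\star\ln G .$$
Note that $\beta\le\varepsilon/100$, $G\ge100$, $k\le G^2$, $H\le G^2/1000$, and $G^{-7}\le\omega\le G^{-6}$. All these parameters are $G^{O(1)}$, as is the epoch length $L$ defined below. We can therefore choose the absolute constant $c_0\ge 8$ so that each factor of the form $(yG)^{O(1)}$ in our proofs satisfies
$$(yG)^{O(1)}\le e^{y/(4y_\star)}\qquad\text{for all }y\ge y_0.\tag{1}$$

**Fact 1.** Let $X_1,X_2,\ldots\in[0,b]$ be a finite adapted sequence with conditional means $\bar X_l$. Each of the following holds with probability at least $1-e^{-\Lambda}$:
$$\sum X_l\le(1+\beta)\sum\bar X_l+b\Lambda/\beta,\qquad\sum X_l\ge(1-\beta)\sum\bar X_l-b\Lambda/\beta .$$

Indeed, the conditional mean of $e^{\pm\beta X_l/b}$ is at most $\exp((\pm\beta+\beta^2)\bar X_l/b)$, and Markov's inequality applies.

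## 3 Competitive decentralization with known service rates

### 3.1 Algorithmic crux: Perturbed ages and backfilling

Time is divided into epochs $t$ of $L$ slots. A job $a$ released in epoch $\rho_a$ draws $U_a$ uniformly from $[1,2]$. It is *active* from epoch $\rho_a+1$ until its completion. Its *priority* and *weight* are
$$z_a(t)=\frac{(t-\rho_a)^+}{U_a},\qquad W_a(t)=z_a(t)^k .$$
At any moment of epoch $t$, the *value* of agent $i$ for server $j$ is
$$w_{i,j}=\max\{\mu_{a,j}W_a(t):a\text{ is an active job of }i\},$$
or 0 if $i$ has no active job. A request to $j$ always carries a job attaining this maximum. No request is sent when the value is 0.

> **Algorithm 1: PAB.R** (agents that hold at most one job; $L=1$).
> In each slot, pick a server $j$ uniformly at random and bid $w_{i,j}$.

This rule uses only the age of the job, so it needs no common clock. For general agents, let $T_c=\lceil\ln(5q^2K^3)/\delta\rceil$, $L_1=5qK^2T_c$, and $L=2qL_1$.

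> **Algorithm 2: PAB.A** (agent $i$, in each epoch).
> 1. *Reserve.* Stay silent for $L_1$ slots. Section 5 uses them for learning.
> 2. *Auction.* For each $j$ with $w_{i,j}>0$ and each $\ell\in\{1,\dots,q\}$, create an offer to $j$ with bid $\ell\beta w_{i,j}$ and *margin* $w_{i,j}-(\ell-1)\beta w_{i,j}$. Sort the offers by decreasing margin. Run $5qK^2$ steps of $T_c$ slots. Throughout each step, probe with the first remaining offer, and delete it if no probe succeeds. If an offer remains at the end, the agent is *seated* at the server of its first remaining offer.
> 3. *Service with backfilling.* In each of the remaining $(1-\beta)L$ slots, a seated agent requests its server, and any other agent requests a fresh uniformly random server. Every agent bids its current value.

The next example shows the loss that backfilling avoids.

**Example 1.** Take one server of rate 1. A job arrives every second slot, to agents $1,\dots,N$ in cyclic order. DAM has epochs of $O(\log N)$ slots and commits the server to one agent for all but at most $1/33$ of each epoch. That agent's jobs are $2N$ slots apart, so for large $N$ at most one job served during a commitment has delay below $N$. The long-run mean delay is therefore $\Omega(N)$, although each job could be served on arrival.

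### 3.2 Main result for PAB and its proof

Define
$$\Gamma=\frac{32kCK}{\zeta}=\tilde O\!\left(\frac K{\varepsilon^5\delta^2}\right),\qquad \Delta=3Ly_0=\begin{cases}\tilde O\big(K/(\varepsilon^4\delta)\big)&\text{for PAB.R},\\ \tilde O\big(K^3/(\varepsilon^6\delta^2)\big)&\text{for PAB.A}.\end{cases}$$

**Theorem 1.** *Suppose that all agents follow PAB.A, or that each holds at most one job and all follow PAB.R. Consider any adaptive adversary, and let $n<\infty$ be the expected number of jobs. Then, for every $p\ge1$,*
$$\mathbb E\sum_aD_a^p\;\le\;\Gamma\,(3q)^p\;\mathbb E\,\mathrm{OPT}_p(\varepsilon)\;+\;2n\,(p\Delta)^p .$$

For a fixed input, taking $p=\ln(n\Gamma)$ shows that every plan with surplus $\varepsilon$ satisfies
$$\mathbb E\max_aD_a\le e\big(3q\max_aD^*_a+\Delta\ln(n\Gamma)\big).$$

With Section 5 in mind, we prove slightly more. The true success probabilities $\mu^\circ_{a,j}$ may differ from the rates $\mu_{a,j}$ used by the algorithm and by plans. We require only that $\mu^\circ_{a,j}\ge\delta$ whenever $\mu_{a,j}>0$. A job is *overrated* if $\mu_{a,j}>\mu^\circ_{a,j}$ for some $j$. In Theorem 1, $\mu^\circ=\mu$.

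**Covers.** A *cover* of a value matrix $w$ is a pair $(\pi,v)\ge0$ with $\pi_i+v_j\ge w_{i,j}$ for all $i,j$. Its *cost* is $\sum_i\pi_i+\sum_jv_j$. For PAB.A, let $M(w)$ be the least cost of a cover, which equals the maximum weight of a matching. For PAB.R, we admit only covers with $\pi=0$, so that $M(w)=\sum_j\max_iw_{i,j}$. In both cases:

- $M$ is monotone and positively homogeneous, and adding $c\ge0$ to every entry increases it by at most $Kc$.
- Every matching has weight at most $M(w)$, and $M(w)\le K\max w$.
- Some optimal cover has all entries at most $\max w$ and at most $K$ nonzero $\pi_i$. For PAB.A this follows from complementary slackness.

Let $w_t$ and $w'_t$ be the values at the start and end of epoch $t$, both computed from the weights $W_a(t)$. The *income* $R_t$ is the sum of $W_a(t)\mu_{a,j}/\mu^\circ_{a,j}$ over the completions of a job $a$ by a server $j$ in epoch $t$. Given the requests in a service slot, its expected income is the sum of the winning bids. Also, $R_t\le L\,M(w_t)/\delta$ always.

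The first lemma says that an epoch earns almost $M(w_t)$ per slot, unless it drains a potential. It is proved in Section 3.3.

**Lemma 1.** *For each algorithm there are $\alpha_1,\alpha_2,\ldots\ge0$ with $\sum_l\alpha_l\le H$ and the following property. Let $\Psi(w)=\sum_j\sum_l\alpha_lw_{(l),j}$, where $w_{(l),j}$ is the $l$-th largest entry of column $j$, padded with zeros. Then $\Psi\le HM$, and, conditionally on the history before epoch $t$,*
$$\mathbb E\big[R_t+L(\Psi(w_t)-\Psi(w'_t))\big]\ge(1-\beta)^4L\,M(w_t).$$

We next describe the periods in which the input is easy for the benchmark.

**Definition 2.** An interval $I$ of epochs is *$y$-calm* if one can remove a set $\mathcal E$ of at most $\zeta yL$ of the jobs released in $I$, including all overrated ones, so that the others have a plan with surplus $\varepsilon$ and all delays at most $\beta yL$.

In a $y$-calm interval, take any set of jobs outside $\mathcal E$ released within $x$ consecutive epochs. Suppose that $c_a\ge0$ and $(\pi,v)\ge0$ satisfy $\mu_{a,j}c_a\le\pi_{i(a)}+v_j$ for all $j$. Multiply by $x_{a,j,\tau}$ and sum. The plan serves these jobs within $(x+\beta y)L$ slots, so
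$$(1+\varepsilon)\sum_ac_a\le(x+\beta y)\,L\cdot\mathrm{cost}(\pi,v).\tag{2}$$
Taking $c_a=1$, $\pi=0$, and $v=1$ shows that there are at most $(x+\beta y)KL$ such jobs. In particular, a $y$-calm interval of at most $3Cy$ epochs contains at most $4CKyL$ releases.

Let $Z(t)$ be the largest priority of a job active at the start of epoch $t$, or 0 if there is none. Epochs $t\le0$ are regarded as empty. The central lemma, proved in Section 3.4, says that calm periods halve the largest weight.

**Lemma 2.** *Fix $y\ge y_0$ and an interval $I$ of at most $3Cy$ epochs. There is an event $\mathrm{Bad}(I,y)$ with*
$$\Pr[\mathrm{Bad}(I,y)]\le e^{-y/(2y_\star)}\Pr[\text{some job is released in }I]$$
*such that the following holds whenever $I$ is $y$-calm and $\mathrm{Bad}(I,y)$ does not occur. If $(t-By,t]\subseteq I$ and $Z\le y$ throughout $(t-By,t]$, then $Z(t)\le2^{-1/k}y$.*

We call $I$ *$y$-good* if it is $y$-calm and $\mathrm{Bad}(I,y)$ does not occur. The *scales* are $y_s=2^{s/k}y_0$ for $s\ge1$. We repeatedly use $\sum_{s\ge0}2^{-s/k}\le2k$.

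**Lemma 3.** *Fix $t$ and $s\ge1$. If, for each $u\ge s$, some $y_u$-good interval contains $(t-Cy_u,t]$, then $Z(t)\le y_{s-1}$.*

*Proof.* Suppose not, and put $t^{(s)}=t$. Assume that $Z(t^{(u)})>y_{u-1}$ and $0\le t-t^{(u)}\le B(y_s+\dots+y_{u-1})$. Since $B(y_s+\dots+y_u)\le Cy_u$, the interval $(t^{(u)}-By_u,t^{(u)}]$ lies in a $y_u$-good interval. By Lemma 2, it contains an epoch $t^{(u+1)}$ with $Z(t^{(u+1)})>y_u$. By induction, $Z$ is unbounded on the epochs up to $t$. But priorities there are at most $t$. ∎

*Proof of Theorem 1.* Let $\mathcal E_0$ be any set of jobs that contains the overrated ones, and take a plan with surplus $\varepsilon$ for the others. Both may be chosen in hindsight. Set $D_a^*=2\beta|\mathcal E_0|/\zeta$ for $a\in\mathcal E_0$. We show that
$$\mathbb E\sum_aD_a^p\le\Gamma(3q)^p\,\mathbb E\sum_a(D_a^*)^p+2n(p\Delta)^p.\tag{3}$$
The theorem is the case $\mathcal E_0=\emptyset$.

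The *blocks* of scale $y$ are the intervals $(mCy,(m+2)Cy]$ for integers $m$. Each epoch lies in two of them, and each interval $(t-Cy,t]$ lies in one.

Suppose that job $a$ is active in epoch $t$ and $z_a(t)>y_0$. By Lemma 3, at some scale $y\ge z_a(t)$, a block containing $(t-Cy,t]$ is not good. This block contains $\rho_a$, because $t-\rho_a\le2z_a(t)\le2y$. By the end of epoch $t$, the job has waited at most $(2z_a(t)+1)L$ slots. Writing $n(I)$ for the number of releases in $I$, we obtain
$$\sum_aD_a^p\le(3L)^p\Big(\sum_ay_0^p+\sum_{\text{scales }y}\ \sum_{\text{blocks }I\text{ not }y\text{-good}}n(I)\,y^p\Big).\tag{4}$$

*Blocks that are not calm.* Call $a$ *late* at scale $y$ if $D_a^*>\beta yL$. Either all jobs of $\mathcal E_0$ are late, or $|\mathcal E_0|\le\zeta yL/2$. So a block that is not calm has more than $\zeta yL/2$ late jobs. By the count following (2), it has at most $3CKyL$ other jobs. Hence $n(I)$ is at most $8CK/\zeta$ times its number of late jobs. These blocks contribute at most
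$$\frac{8CK}\zeta\cdot2\sum_a\ \sum_{\text{scales }y<qD_a^*/L}y^p\;\le\;\Gamma\,(q/L)^p\sum_a(D^*_a)^p$$
to the double sum in (4).

*Calm blocks whose bad event occurs.* At each scale, the expected number of nonempty blocks is at most $2n$. By Lemma 2, the expected contribution is at most
$$\sum_{s\ge1}8nCKL\,y_s^{p+1}e^{-y_s/(2y_\star)}.$$
By (1), $8CKL\,y\,e^{-y/(4y_\star)}\le y_0/(2ky)$. Also, $y^pe^{-y/(4y_\star)}\le(4py_\star)^p\le(py_0)^p$. The sum is therefore at most $n(py_0)^p$.

Substituting both estimates into (4) proves (3). ∎

### 3.3 Income within an epoch (Lemma 1)

Write $\Psi_j(w)=\sum_l\alpha_lw_{(l),j}$.

*Proof of Lemma 1 for PAB.R.* Let $f(l)=1-(1-1/K)^l$ and $\alpha_l=(1-f(l))/(\delta f(l))$. Then $\delta\alpha_l\le1/(e^{l/K}-1)$. This is at most $K/l$ for $l\le K$ and at most $2e^{-l/K}$ for $l>K$. Hence $\sum_l\alpha_l\le K(2+\ln K)/\delta\le H$, which also gives $\Psi\le HM$.

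Let $\nu_j(x)$ count the agents with $w_{i,j}>x$, so that
$$\Psi_j(w)=\int_0^\infty(\alpha_1+\dots+\alpha_{\nu_j(x)})\,dx.$$
Fix $j$ and $x$ with $\nu=\nu_j(x)\ge1$. The winning bid at $j$ exceeds $x$ with probability $f(\nu)$. With probability at least $\delta f(\nu)$, one of these $\nu$ agents completes its only job, and the integrand drops by at least $\alpha_\nu$. Level $x$ thus contributes at least $f(\nu)+\delta f(\nu)\alpha_\nu=1$ to the expected income plus the expected drop in $\Psi_j$. Integrating over $x<\max_iw_{i,j}$ and summing over $j$ gives $M(w)$. ∎

For PAB.A, we first analyze the auction. The duality argument is that of [Ber88, FLW22]. The counting argument removes the factor $\log N$ from the convergence time in [FLW22].

**Lemma 4.** *With probability at least $1-\beta$, the seated agents form a matching of weight at least $M(w_t)/(1+\beta)$.*

*Proof.* Bids are constant within a step, so each requested server selects one agent throughout the step. Except with probability $5qK^3(1-\delta)^{T_c}\le\beta$, every selected agent has a success in every step. Assume this event. Then an agent keeps its offer exactly when it is selected, and the highest bid at each server never decreases.

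Each agent starts with at most $qK$ offers. An agent that still has one after $2qK$ steps was selected in more than $qK$ of them. At most $K$ agents are selected per step, so at most $2K$ agents remain, with at most $2qK^2$ offers in total. One of the next $2qK^2+1$ steps therefore has no deletion. From that step on nothing changes, and the remaining agents request distinct servers.

Let $v_j$ be the final highest bid at $j$, or 0 if there is none. Let $\pi_i$ be the margin of the first remaining offer of $i$, or 0 if there is none. If $i$ has deleted $\ell$ offers to $j$, then $v_j\ge\ell\beta w_{i,j}$. If $\ell<q$, then also $\pi_i\ge w_{i,j}-\ell\beta w_{i,j}$, since offers are sorted by margin. So $(\pi,v)$ is a cover. Its cost is the sum of margin and bid over the seated agents, which is $1+\beta$ times the weight of their matching. ∎

*Proof of Lemma 1 for PAB.A.* Let $H_0=K+\lceil K\ln q\rceil\le H$. Set $\alpha_l=1$ for $l\le H_0$ and $\alpha_l=0$ otherwise. For any cover, $\Psi(w)\le K\sum_i\pi_i+H_0\sum_jv_j$. Hence $\Psi\le HM$.

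Assume the event of Lemma 4. Write $w=w_t$, and let $\tilde w$ be the values at the start of some service slot, so that $w'_t\le\tilde w\le w$. Suppose that $i$ is seated at $j$, and let $\theta$ be the $H_0$-th largest entry of column $j$ of $\tilde w$.

If $\theta>0$, at least $K\ln q$ unseated agents have value at least $\theta$ for $j$. With probability at least $1-\beta$, one of them requests $j$. So the expected winning bid at $j$ is at least $(1-\beta)\max\{\tilde w_{i,j},\theta\}$. We claim that
$$\max\{\tilde w_{i,j},\theta\}\ge w_{i,j}-\big(\Psi_j(w)-\Psi_j(\tilde w)\big).$$
To see this, take the $H_0$ rows that attain $\Psi_j(\tilde w)$. If they include $i$, summing $w$ over them gives $\Psi_j(w)\ge\Psi_j(\tilde w)-\tilde w_{i,j}+w_{i,j}$. Otherwise, replacing the smallest of them by $i$ gives $\Psi_j(w)\ge\Psi_j(\tilde w)-\theta+w_{i,j}$.

Sum over the seated agents and apply Lemma 4. The expected income of the slot, plus $\Psi(w)-\Psi(\tilde w)$, is at least $(1-\beta)^2M(w)$. Now use $\Psi(\tilde w)\ge\Psi(w'_t)$ and sum over the $(1-\beta)L$ service slots. The event of Lemma 4 has probability at least $1-\beta$, and the quantity in Lemma 1 is nonnegative when it fails. ∎

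### 3.4 Halving the largest weight (Lemma 2)

Fix $y$ and $I$. In this subsection, we divide all weights, values, and incomes by $y^k$. Let $h=\lfloor\beta y/(2k)\rfloor$. Then
$$\beta y/(4k)\le h\le\beta y-1,\qquad 2H\le\beta h .$$
*Window* $m$ consists of the epochs in $[t_m,t_{m+1})$, where $t_m=mh$. Put $M_m=M(w_{t_m})$.

Weights above $\omega$ grow slowly. Indeed, $W_a\ge\omega$ means $z_a\ge(1-\beta)y$, and priorities grow by at most 1 per epoch. With $\gamma=k/((1-\beta)y)$, we get
$$\max\{W_a(t'),\omega\}\le e^{\gamma(t'-t)}\max\{W_a(t),\omega\}\quad(t\le t'),\qquad e^{\gamma h}\le1+\beta.\tag{5}$$

We compare the weight that waiting jobs gain in a window with the weight that is served.

**Weight gained.** Let $A$ consist of the first $\lfloor4CKyL\rfloor$ jobs released in $I$, or all of them if there are fewer. A pair $(\pi,v)$ is *discrete* if its entries are multiples of $\omega$ in $[0,2]$, every $v_j$ is positive, and $\pi$ is supported on at most $K$ owners of jobs in $A$. For such a pair and a window $m$, define
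$$c_a=\min\Big\{1,\min_{j:\mu_{a,j}>0}\frac{\pi_{i(a)}+v_j}{\mu_{a,j}}\Big\},$$
$$g_a=\big(\max\{W_a(t_{m+1}),\omega\}-\max\{W_a(t_m),\omega\}\big)\,\mathbf 1\{W_a(t_m)\le c_a\}.$$
Let $J_m$ be the set of epochs in $[t_m-2(1+\beta)y,\;t_{m+1}-(1-\beta)y]$. It has at most $(1+4\beta)y$ elements.

**Lemma 5.** *Fix $m$ and condition on the history up to the first release in $I$, before its perturbation is drawn. With probability at least $1-e^{-3y/(4y_\star)}$, every discrete pair satisfies*
$$\sum_{a\in A}g_a\le(1+4\beta)\frac hy\sum_{a\in A:\,\rho_a\in J_m}c_a+\beta hL\cdot\mathrm{cost}(\pi,v).\tag{6}$$

*Proof.* Describe a discrete pair by $v$ and a list of at most $K$ entries. Each entry gives a nonzero $\pi_i$ and the position in $A$ of the first job of agent $i$. There are $(yG)^{O(K)}$ descriptions.

Fix a description, and let its cost be the sum of all its listed values and the $v_j$. When job $a$ is released, compute $\pi_{i(a)}$ by summing the entries that point to $a$ or to an earlier job of the same owner. This recovers the pair when the description is a correct one. It also ensures that $c_a$ is determined before $U_a$ is drawn, even for an adaptive adversary.

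We have $\omega\le c_a\le\mathrm{cost}/\delta$. By (5), $0\le g_a\le\beta c_a$ and
$$g_a\le\int_\omega^{(1+\beta)c_a}\mathbf 1\{W_a(t_m)\le u<W_a(t_{m+1})\}\,du .$$
For $u$ in this range, $\sigma=yu^{1/k}$ lies in $[(1-\beta)y,(1+\beta)y]$. The event in the integral is
$$t_m\le\rho_a+\sigma U_a<t_{m+1}.$$
It has probability at most $h/\sigma$, and it is impossible unless $\rho_a\in J_m$. The conditional mean of $g_a$ is thus at most
$$\frac{1+\beta}{1-\beta}\cdot\frac hy\cdot c_a\,\mathbf 1\{\rho_a\in J_m\}.$$
Apply Fact 1 with $b=\beta\cdot\mathrm{cost}/\delta$ and $\Lambda=\beta\delta hL\ge Ky/y_\star$. Since $(1+\beta)^2/(1-\beta)\le1+4\beta$, this gives (6) for the fixed description. A union bound and (1) finish the proof. ∎

**Weight served.** Summing Lemma 1 over a window gives the next bound, which is proved in Appendix A.

**Lemma 6.** *Conditionally on the history before epoch $t_m$, with probability at least $1-e^{-y/y_\star}$,*
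$$\sum_{t_m\le t<t_{m+1}}R_t\ge hL\big[(1-6\beta)M_{m+1}-2\beta M_m-(2H+2)K\omega\big].\tag{7}$$
*If no job is active at $t_m$, then (7) holds surely.*

*Proof of Lemma 2.* Let $\mathrm{Bad}(I,y)$ be the event that $I$ contains a release and, for some window $m$ inside $I$, one of the following occurs:

- (6) fails for some discrete pair;
- (7) fails, and some job of $I$ was released before epoch $t_m$.

There are at most $12Ckq$ windows in $I$. Lemmas 5 and 6, with (1), give the claimed probability.

Now let $I$ be $y$-good, with removed set $\mathcal E$, and let $Z\le y$ on $(t-By,t]\subseteq I$. All jobs released in $I$ belong to $A$. Consider the last $\lceil By/(2h)\rceil$ windows with $t_{m+1}\le t$. They start after $t-By/2-2h$. Every job active in them has weight at most 1 and age at most $2y$, so it was released in $I$. Hence (6) and (7) hold for all these windows.

*Step 1: bounding the gain.* Take an optimal cover of $w_{t_m}$ with entries at most 1 and at most $K$ nonzero $\pi_i$. Round each $v_j$ and each nonzero $\pi_i$ up to a positive multiple of $\omega$. The result is a discrete cover of cost at most $M_m+2K\omega$.

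Because it is a cover, every job active at $t_m$ satisfies $W_a(t_m)\le c_a$. So $g_a$ is the full increase of $(W_a-\omega)^+$ over the window. Apply (2) to the jobs outside $\mathcal E$ on the right of (6). Since
$$\frac{(1+4\beta)(1+5\beta)}{1+\varepsilon}+\beta\le1-40\beta,$$
we obtain
$$\sum_{a\in A}g_a\le(1-40\beta)hLM_m+2K\omega hL+\frac{2h}y\,|\{a\in\mathcal E:\rho_a\in J_m\}|.\tag{8}$$

*Step 2: the drift.* Define
$$\Phi_m=\sum_{a\text{ active at }t_m}(W_a(t_m)-\omega)^+,\qquad V_m=\Phi_m+(1-6\beta)hLM_m .$$
Jobs released during window $m$ have weight below $\omega$ at $t_{m+1}$, so they add nothing to $\Phi_{m+1}$. At most $KhL$ jobs complete in the window. Each removes from $\Phi$ at least its weight at completion minus $\omega$. That weight is at least the job's income unless the job is overrated, in which case its income is at most $1/\delta$. Combining (7) and (8), and using $2H+5\le3H$, gives
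$$V_{m+1}\le V_m-32\beta hLM_m+3HK\omega hL+e_m,\tag{9}$$
where
$$e_m=\frac{2h}y\,|\{a\in\mathcal E:\rho_a\in J_m\}|+\frac1\delta\,|\{a\in\mathcal E\text{ completed in window }m\}|.$$
An epoch lies in $J_m$ for at most $1.5\,y/h$ values of $m$. Therefore $\sum_me_m\le4|\mathcal E|/\delta\le4\zeta yL/\delta$.

*Step 3: contraction.* The jobs active at $t_m$ were released within $2y$ epochs. Apply (2) with $c_a=W_a(t_m)$ and an optimal cover. The active jobs outside $\mathcal E$ have total weight at most $(2+\beta)yLM_m$. Every active job has weight at most $M_m/\delta$, so those in $\mathcal E$ add at most $\beta yLM_m$. It follows that
$$V_m\le3yLM_m\le3KyL .$$
With $\kappa=10\beta h/y$, inequality (9) becomes
$$V_{m+1}\le(1-\kappa)V_m+3HK\omega hL+e_m .$$
The number of windows is at least $(5\ln G)/\kappa$. At the end $t_{m'}$ of the last one,
$$V_{m'}\le yL\big(3KG^{-5}+0.3\,qHK\omega+4\zeta/\delta\big).$$
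By the parameter bounds in Section 2, each of the three terms is at most $\beta\delta/(48k)$. Thus $V_{m'}\le\delta hL/4$, and so $M_{m'}\le0.3\,\delta$. Every job active at $t_{m'}$ has weight at most $0.3$.

Finally, $t-t_{m'}<h$. By (5), every job active at $t$ has weight below $1/2$. This means $Z(t)\le2^{-1/k}y$. ∎

## 4 Random arrivals and the price of decentralization

### 4.1 Waiting times that do not depend on the population

Let the rates $\mu_{i,j}$ depend only on the owner. In slot $\tau$, conditionally on the past, each of finitely many agents receives a job independently with probability $\lambda_i(\tau)$. The agents and the probabilities may be chosen from the history.

As in [FLW22], the arrivals have *traffic slackness* $2\varepsilon$ if in every slot there is a matrix $\phi\ge0$, with row and column sums at most 1, such that
$$(1+2\varepsilon)\lambda_i(\tau)\le\sum_j\mu_{i,j}\phi_{i,j}\qquad\text{for all }i.$$

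**Theorem 2.** *Suppose that the arrivals have traffic slackness $2\varepsilon$ and the agents act as in Theorem 1. Then, in every slot $\tau$,*
$$\mathbb E\sum_iQ_i(\tau)\le3K\Delta,$$
*and, for every $x\ge2\Delta$,*
$$\Pr[\text{some job present in slot }\tau\text{ has waited more than }x\text{ slots}]\le e^{-x/\Delta}.$$

The queue lengths here are unweighted and no job is discarded. In comparison, the bound of [FLW22, Corollary 1] for dynamic populations grows with both $N$ and the inverse of the smallest arrival rate. The proof uses the following lemma, proved in Appendix B.

**Lemma 7.** *Let $y\ge y_0$ and let $I$ have at most $3Cy$ epochs. With probability at least $1-e^{-y/(2y_\star)}$, the jobs released in $I$ have a plan with surplus $3\varepsilon/2$ and all delays at most $\beta yL$.*

*Proof of Theorem 2.* Let $t$ be the epoch of $\tau$, and let $I_u=(t-Cy_u,t]$. Let $Y$ be the least scale $y_s$ such that, for all $u\ge s$, the event of Lemma 7 holds for $(I_u,y_u)$ and $\mathrm{Bad}(I_u,y_u)$ does not occur. By (1), for $x\ge2y_0$,
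$$\Pr[Y>x]\le\sum_{y_u>x/2}2e^{-y_u/(2y_\star)}\le e^{-x/y_0}.$$
In particular, $\mathbb EY\le3y_0$.

Lemma 3 gives $Z(t)\le Y$. So every job present was released in the last $2Y+1$ epochs and has waited at most $3LY$ slots. By the count following (2) at scale $Y$, there are at most $3KLY$ such jobs. Both claims follow from $\Delta=3Ly_0$. ∎

### 4.2 A matching lower bound in the number of servers

We now consider single-job agents who join when their job arrives. They run an arbitrary common algorithm and know their own rates, but not the instance. They may use probes, a clock, and even shared randomness.

**Theorem 3.** *Let $K\ge8$ be even and let $T\ge K$. For every such algorithm, there is a stationary instance with rates in $\{0,1\}$ and traffic slackness $1/9$ such that:*

- *a centralized online scheduler gives every job delay 1;*
- *the jobs released in the first $T$ slots, whose expected number is $n$, have expected total delay at least $nK/48$.*

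*Moreover, for $\varepsilon\le1/9$, the algorithm's competitive ratio against $\mathrm{OPT}_1(\varepsilon)$ is at least $K/96$.*

*Proof.* Let $K=2m$, and draw a uniformly random set $S$ of $m$ servers. In each slot and for each server $j$, a new agent arrives independently with probability $0.9$. If $j\in S$, its job has rate 1 only at $j$. If $j\notin S$, its job is *flexible* and has rate 1 exactly on $S\cup\{j\}$. The arrivals of a slot can always be matched to distinct servers, so a centralized scheduler serves them at once.

Let $\ell=\lfloor m/4\rfloor$. Until its first success, an agent sees only failures. Its requests therefore follow a sequence determined by its arrival slot, its rates, and its random bits. Given these, the server $j$ of a flexible agent is uniform among its $m+1$ compatible servers. So the first $\ell$ entries of the sequence include $j$ with probability at most $\ell/(m+1)\le1/4$.

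A job with delay at most $\ell$ is either such a flexible job, or it has a success at a server of $S$ by slot $T+\ell$. There are at most $m(T+\ell)\le1.25\,mT$ successes of the second kind. The expected number of jobs with delay at most $\ell$ is thus at most $1.25\,mT+0.225\,mT$.

Since $n=1.8\,mT$, at least $n/6$ jobs in expectation have delay above $K/8$. This holds on average over $S$, and hence for some $S$.

For the last claim, let all $K$ agents arrive in every slot not divisible by 10, up to a multiple $T\ge K$ of 10. The count is unchanged. Serving each stream in order at its own server $j$ is a plan with surplus $1/9$ and delays at most 2. ∎

Fix $\delta$ and $\varepsilon\le1/18$. For single-job agents, Theorems 1–3 show that the best decentralized competitive ratio for total waiting time is $\tilde\Theta(K)$. The best mean delay that can be guaranteed under traffic slackness $2\varepsilon$ is also $\tilde\Theta(K)$. The loss persists however long the system has run.

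## 5 Extension to unknown service rates

Each agent now has an unknown nonzero vector $\mu_i^\circ\in(\{0\}\cup[\delta,1])^K$ and receives at most one job per slot. At most $N$ agents ever join, and they do not know $N$. An agent may join at any time and participates from its first full epoch. It may leave at the end of an epoch if it has no job.

The difficulty is that a lost bid looks like a failed service. We handle this by sending all agents to the same server at the same time. As in [FLW22], samples are recorded only after a success has confirmed that the agent is being selected.

> **Algorithm 3: PAB.L.** Run PAB.A with the following additions.
> 1. In the reserved slots, probe with bid $1/(1+c)$, where $c$ is the number of trainings the agent completed before this epoch. Probe servers $1,\dots,K$ for $T_c$ slots each. Then probe each once more.
> 2. If the first sweep had a success, the agent *completes a training* and records the $K$ outcomes of the second sweep as samples.
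> 3. If a training probe to $j$ has ever succeeded, estimate its rate by $\max\{\delta,\text{sample mean}/(1+\beta)\}$. Otherwise estimate 0.
> 4. Hold jobs back until the first training is completed. Release each job to PAB.A with the current estimates as its rates $\mu_a$, and never change them.

**Theorem 4.** *Under PAB.L, for any adaptive adversary with $n<\infty$ expected jobs,*
$$\mathbb E\sum_aD_a\le3q\Gamma\;\mathbb E\,\mathrm{OPT}_1(3\varepsilon/2)+2n\Delta+\mathrm{poly}(N,K,1/\varepsilon,1/\delta),$$
*where the optimum uses the true rates. If instead the $N$ agents are always present and the arrivals have traffic slackness $2\varepsilon$, then*
$$\limsup_{\tau\to\infty}\mathbb E\sum_iQ_i(\tau)\le3K\Delta.$$

*Proof.* One agent with the fewest trainings is selected throughout both sweeps, and no other agent sees a success. It completes a training with probability at least $1/2$. Each agent's samples are independent draws with the true means, so we may generate them in advance when the agent joins.

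Let $c^*\ge1$ be the least integer such that every mean of $c\ge c^*$ samples, for every agent and server, lies within $\beta\mu^\circ_{i,j}$ of $\mu^\circ_{i,j}$. By the Chernoff bound,
$$\Pr[c^*>c]\le2NK\sum_{c'\ge c}e^{-\beta^2\delta c'/3}.$$
After $c^*$ trainings, all estimates of an agent lie in $[\mu^\circ_{i,j}/(1+3\beta),\,\mu^\circ_{i,j}]$. At all times, a positive estimate implies a true rate of at least $\delta$. Every released job has a nonzero estimate vector.

Call an epoch *special* if an agent joins during it, or if some participant starts it with fewer than $c^*$ trainings. Let $n_{\rm sp}$ be the number of special epochs. For fixed $c$, at most $Nc$ trainings are completed by agents who had fewer than $c$. Hoeffding's inequality gives
$$\Pr[n_{\rm sp}>N+4Nc]\le\Pr[c^*>c]+e^{-Nc/2}.$$
Hence $\mathbb E\,n_{\rm sp}^2$ is polynomial in $N,K,1/\varepsilon,1/\delta$.

Let $\mathcal E_0$ be the set of jobs that arrive in special epochs, so that $|\mathcal E_0|\le NLn_{\rm sp}$. It contains every overrated job and every job that is held back. No job is held for more than $Ln_{\rm sp}$ slots. For the other jobs, a plan with surplus $3\varepsilon/2$ under the true rates has surplus $\varepsilon$ under the estimates. Apply (3) with $p=1$ and add the holding times. The extra terms are
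$$6\Gamma|\mathcal E_0|^2/\zeta+|\mathcal E_0|Ln_{\rm sp},$$
whose expectation is polynomial. This proves the first claim.

If all agents are always present, the special epochs are $1,\dots,n_{\rm sp}$. Let $t^*=n_{\rm sp}+C|\mathcal E_0|/(\zeta L)$. For $t\ge t^*$ and any scale $y$, either $(t-Cy,t]$ contains no special epoch, or $|\mathcal E_0|\le\zeta yL$. In both cases, the event of Lemma 7 for the true rates makes this interval $y$-calm.

On the event $t\ge t^*$, the proof of Theorem 2 therefore bounds the backlog by $3KLY$. On its complement, the backlog is at most $NLt$. Since $\mathbb E\,t^*<\infty$, we have $t\Pr[t^*>t]\to0$, and the second claim follows. ∎

## 6 Conclusions

With bids and success feedback alone, any number of agents can compete with a slightly slower offline scheduler on every input. For single-job agents, the price of decentralization is linear in the number of servers, up to logarithmic factors. Several questions remain.

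- For agents with many jobs, our additive term is cubic in $K$, while the lower bound is linear.
- The exponents of $1/\varepsilon$ and the constants are large, and we have no matching lower bound in $\varepsilon$.
- PAB.A needs a common clock, and all our algorithms take $\varepsilon$ and $\delta$ as inputs.
- The cost of learning is polynomial in the total number of agents. We do not know how quickly uninformed agents can join a system that must serve all their jobs.

## References

[ABF+13] S. Anand, K. Bringmann, T. Friedrich, N. Garg, A. Kumar. Minimizing maximum (weighted) flow-time on related and unrelated machines. *ICALP*, 2013.

[AGK12] S. Anand, N. Garg, A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. *SODA*, 2012.

[AKR+04] M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, P. Whiting. Scheduling in a queuing system with asynchronously varying service rates. *Probability in the Engineering and Informational Sciences*, 2004.

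[Ber88] D. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. *Annals of Operations Research*, 1988.

[DGS86] G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 1986.

[DH09] N. Devanur, T. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. *EC*, 2009.

[FLW22] D. Freund, T. Lykouris, W. Weng. Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems. arXiv:2206.03324.

[FLW23] D. Freund, T. Lykouris, W. Weng. The transient cost of learning in queueing systems. arXiv:2308.07817.

[GK07] N. Garg, A. Kumar. Minimizing average flow-time: Upper and lower bounds. *FOCS*, 2007.

[GT23] J. Gaitonde, É. Tardos. The price of anarchy of strategic queuing systems. *Journal of the ACM*, 2023.

[HGH23] J. Huang, L. Golubchik, L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745.

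[IKMP14] S. Im, J. Kulkarni, K. Munagala, K. Pruhs. SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors. *FOCS*, 2014.

[IM11] S. Im, B. Moseley. An online scalable algorithm for minimizing $\ell_k$-norms of weighted flow time on unrelated machines. *SODA*, 2011.

[JRS20] H. Jahanjou, R. Rajaraman, D. Stalfa. Scheduling flows on a switch to optimize response times. arXiv:2005.09724.

[Kle64] L. Kleinrock. A delay dependent queue discipline. *Naval Research Logistics Quarterly*, 1964.

[LMR94] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.

[PT26] C. Palma Foster, É. Tardos. Learning in strategic queuing with geometric recharge: From bandits to systems. arXiv:2610.19179.

[SBP21] F. Sentenac, E. Boursier, V. Perchet. Decentralized learning in online queuing systems. *NeurIPS*, 2021.

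[SV09] B. Sadiq, G. de Veciana. Throughput optimality of delay-driven MaxWeight scheduler for a wireless system with flow dynamics. *Allerton*, 2009.

[TL87] B. Tsybakov, N. Likhanov. Upper bound on the capacity of a random multiple-access system. *Problems of Information Transmission*, 1987.

[VBS09] P. van de Ven, S. Borst, S. Shneer. Instability of MaxWeight scheduling algorithms. *INFOCOM*, 2009.

## Appendix A. Income over a window (Lemma 6)

A job active at $t'$ was, at any earlier epoch $t$, either active or of weight zero. So (5) gives, for $t_m\le t\le t'\le t_{m+1}$,
$$M(w_{t'})\le(1+\beta)\big(M(w_t)+K\omega\big).\tag{10}$$
For the same reason, $w_{t+1}\le e^\gamma(w'_t+\omega)$ entrywise. If no job is active at $t_m$, then $M_m=0$, and (10) makes the right side of (7) nonpositive.

In general, let $\bar M=M_m+K\omega$ and $X_t=R_t+L(\Psi(w_t)-\Psi(w'_t))$. All sums below run over the window. We have
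$$0\le X_t\le L(1/\delta+H)M(w_t)\le4LH\bar M.$$
Apply Lemma 1 and Fact 1 with $b=4LH\bar M$ and $\Lambda=\beta^2h/(4H)\ge y/y_\star$. With the claimed probability,
$$\sum_tX_t\ge(1-\beta)^5L\sum_tM(w_t)-\beta hL\bar M\ge hL\big[(1-6\beta)M_{m+1}-K\omega-\beta\bar M\big],$$
where the second step uses (10).

It remains to bound the potential terms. The function $\Psi$ is monotone and positively homogeneous, and $\Psi(w+\omega)\le\Psi(w)+KH\omega$. Thus
$$\Psi(w_{t+1})-\Psi(w'_t)\le(e^\gamma-1)HM(w_t)+2KH\omega .$$
Since $h(e^\gamma-1)\le\beta$ and $\Psi(w_{t_m})\le HM_m$, telescoping gives
$$\sum_t\big(\Psi(w_t)-\Psi(w'_t)\big)\le2H\bar M+2hKH\omega\le\beta h\bar M+2hKH\omega .$$
Subtracting $L$ times this bound from the bound on $\sum_tX_t$ proves (7). ∎

## Appendix B. Plans for random arrivals (Lemma 7)

Split $I$ into frames of $F=\lfloor\beta yL/2\rfloor\ge\beta yL/4$ slots. For the analysis only, assign each arriving job of agent $i$ to server $j$ with probability proportional to $\mu_{i,j}\phi_{i,j}$, using the matrix $\phi$ of its slot. Give it *work* $(1+3\varepsilon/2)/\mu_{i,j}\in[1,2.5/\delta]$.

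For each server and each agent, the conditional expected work arriving in a slot is at most
$$\frac{1+3\varepsilon/2}{1+2\varepsilon}\le1-16\beta.$$
Apply Fact 1 to the potential arrivals one at a time, with $b=2.5/\delta$ and $\Lambda=4\beta^2\delta F\ge y/y_\star$. Except with probability $e^{-\Lambda}$, a given server receives work at most $(1-5\beta)F$ in a given frame.

If this holds for all servers, at most $KF$ agents receive a job in the frame. List the agents in the order of their first such job. For each of the first $KF$, apply the same bound to its later arrivals in the frame. Its first job adds at most $2.5/\delta\le5\beta F$.

In total we have used $(yG)^{O(1)}$ events. By (1), with probability at least $1-e^{-y/(2y_\star)}$, every server and every agent has work at most $F$ in every frame. Spread each job's work evenly over the $F$ slots that follow its frame, at its assigned server. This is a plan with surplus $3\varepsilon/2$ and delays at most $2F\le\beta yL$. ∎
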